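# Exponential delocalization of every fixed quantum state under weak disorder in all couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse participation ratio (IPR) of a state in the energy eigenbasis controls how well the state equilibrates, and it has been proposed as a figure of merit for Hamiltonian learning. It is expected to be exponentially small in the system size. For general interacting systems this has been proved only for randomly drawn states or under hypotheses on the eigenstates. We take an arbitrary Hamiltonian on $N$ sites and add independent Gaussian disorder of relative strength $w$ to every component of every field and interaction. We prove that every state chosen independently of the disorder has mean IPR at most $e^{-cw^2N}$, and that the power $w^2$ is optimal. With high probability, a bound of this form holds simultaneously for any fixed list of exponentially many states. If each site consists of at least two qubits, it holds simultaneously for all product states of the qubits, and the system is entanglement-ergodic in the sense of Wilming *et al.* On connected interaction graphs, all these states equilibrate with exponential precision in the infinite-time average.

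## 1 Introduction

An isolated quantum system never comes to rest, yet its observables usually do. The explanation is dephasing between the energy eigenstates $|\alpha\rangle$ that contribute to the initial state $\psi$. If the energy gaps are non-degenerate, the temporal variance of any observable of unit norm is at most

$$\mathrm{IPR}(\psi,H)=\sum_\alpha|\langle\alpha|\psi\rangle|^4,$$

whose inverse is called the effective dimension [1–3]. The same quantity enters lower bounds on late-time entanglement [4] and circuit complexity [5]. Rattacaso, Passarelli and Lucignano [6] connected it to Hamiltonian learning. They argued that a trajectory is more informative when its initial state has a smaller IPR, so that delocalization is a resource.

All these results raise the question of which states possess this resource. The usual expectation is that any state one can prepare has an exponentially small IPR, unless the Hamiltonian is fine-tuned. This is hard to verify because it concerns individual highly excited eigenstates of an interacting system. Some exclusion of fine-tuning is also necessary, as models with many-body scars show [7].

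For a given state with decaying correlations and extensive energy variance, Farrelly, Brandão and Cramer [8] proved a bound of order $N^{-1/2}$, up to logarithms. Exponential bounds are known when the state is random. Huang and Harrow [9] treated Haar-random product states, and Refs. [4, 5] cover higher moments and further ensembles. Such averages give no guarantee for a particular state, such as the Néel state. Individual states can be handled in special models built from free fermions [10]. Wilming, Goihl, Roth and Eisert [11] obtained exponential bounds for all product states of finite energy density from a hypothesis on the eigenstates. They called it entanglement-ergodicity and expected it to hold for generic interacting systems.

In this paper we prove exponential delocalization for an arbitrary fixed state and an arbitrary Hamiltonian, once weak disorder is added to all its couplings. The state may have any entanglement and any energy, and it may be an eigenstate of the clean Hamiltonian. The exceptional disorder realizations are so rare that exponentially many states can be treated at once. When the sites contain at least two qubits, we also treat all product states at once, including those chosen with full knowledge of the disorder. For those ensembles we prove entanglement-ergodicity.

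The main idea is to let small local rotations act on the disorder, a device familiar from classical disordered systems [12]. Rotations by angles of order $w$ change the law of the Hamiltonian at a cost $e^{O(N)}$. Their effect on the IPR may be only a factor $e^{-O(w^2N)}$, which cannot pay this cost. We therefore use moments of order $m\gg w^{-2}$. For these we prove a gain $(mw^2)^{-\Omega(N)}$, valid for every state, which beats any fixed exponential.

## 2 Weakly disordered Hamiltonians

Consider $N$ sites of dimension $d\ge2$, and let $D=d^N$. We write $\|A\|$ for the operator norm and $\|A\|_F^2=\mathrm{Tr}(A^\dagger A)/D$. Logarithms are natural. The constants $c>0$ and $C\ge1$ depend only on $d$ and may change between formulas.

For a nonempty set $S$ of sites, let $\mathcal V_S$ be the real span of the products $\prod_{x\in S}A_x$ of traceless Hermitian one-site operators. For qubits this is the span of the Pauli strings with support exactly $S$. Fix any family $\mathcal S$ of such sets that contains all single sites. We study

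$$H=\sum_{S\in\mathcal S}\left(H_S+\sigma_SG_S\right).\tag{1}$$

The clean terms $H_S\in\mathcal V_S$ are arbitrary and $\sigma_S>0$. The $G_S$ are independent standard Gaussian vectors in $(\mathcal V_S,\|\cdot\|_F)$. For a nearest-neighbour qubit model, the disorder thus affects the three fields on each site and the nine couplings on each bond.

The *relative strength* of the disorder is the largest $w\in(0,1]$ such that

$$w^2\sum_{S\in\mathcal S}|S|^2\,\frac{\|H_S\|_F^2}{\sigma_S^2}\le N.\tag{2}$$

Suppose the model has finite range, its couplings are bounded by $J$, and $\sigma_S=\sigma\le J$. Then $w$ is at least $\sigma/J$ times a constant independent of $N$. Our delocalization bounds use no other information about the geometry.

The spectrum of $H$ is almost surely simple. Indeed, its discriminant is a polynomial in the couplings, and it is nonzero for a suitable sum of one-site terms. For a set $\mathcal F$ of unit vectors we can therefore define

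$$p(\mathcal F,H)=\sup_{\psi\in\mathcal F}\max_\alpha|\langle\alpha|\psi\rangle|^2 .$$

We write $p(\psi,H)$ when $\mathcal F=\{\psi\}$. Clearly $\mathrm{IPR}(\psi,H)\le p(\psi,H)$.

All our estimates take the form

$$\mathbb E\,p(\mathcal F,H)^m\le\left(\frac{C}{m\nu}\right)^{\kappa N}\quad\text{for all integers }m\ge1,\tag{3}$$

with a rate $\nu\in(0,1]$ and an exponent $\kappa>0$ depending only on $d$. This implies

$$\mathbb E\,p(\mathcal F,H)\le e^{-c\nu N},\qquad \mathbb P\left[p(\mathcal F,H)\ge e^{-\varepsilon\nu N}\right]\le(C\varepsilon)^{\kappa N}\quad(0<\varepsilon\le1).\tag{4}$$

The first bound follows from Jensen's inequality with $m=\lceil eC/\nu\rceil$. The second follows from Markov's inequality with $m=\lceil1/(\varepsilon\nu)\rceil$, after absorbing a factor $e^{2N}$ into $C^{\kappa N}$.

The tail bound in Eq. (4) is not specific to Gaussians. It holds for any law with density at most $e^{KN}$ relative to that of Eq. (1), with $C$ then depending on $K$. This covers independent uniform disorder in $[-\sigma,\sigma]$ when there are $O(N)$ couplings.

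## 3 Overlap estimation

**Theorem 1.** *Let $H$ be as in Eq. (1), and let $\psi$ be any unit vector independent of the disorder. Then Eqs. (3) and (4) hold for $\mathcal F=\{\psi\}$, with $\nu=w^2$ and $\kappa=(d-1)/8$. In particular,*

$$\mathbb E\,\mathrm{IPR}(\psi,H)\le e^{-cw^2N}.$$

The base $C\varepsilon$ in Eq. (4) can be made as small as we like. A union bound therefore gives the following.

**Corollary 1.** *Let $\mathcal F$ be a list of at most $e^{KN}$ states, independent of the disorder. With probability at least $1-e^{-N}$, every eigenstate of $H$ and every $\psi\in\mathcal F$ satisfy*

$$|\langle\alpha|\psi\rangle|^2\le e^{-\varepsilon w^2N},\qquad \varepsilon=C^{-1}e^{-8(K+1)/(d-1)}.$$

Taking $\mathcal F$ to be an eigenbasis of the clean Hamiltonian gives an orthogonality catastrophe across the whole spectrum: each perturbed eigenstate has exponentially small overlap with each clean one.

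The corollary also applies to adaptive state preparation. A procedure that receives any $KN$ bits about $H$ chooses from a list of $2^{KN}$ states, once its own random choices are fixed. For fixed $K$ and $w$, its output is still exponentially delocalized with high probability. Thus exponential delocalization requires no knowledge of the Hamiltonian, whereas avoiding it requires an unbounded number of bits per site.

The proof rests on two lemmas. The first bounds the cost of a rotation.

**Lemma 1.** *Let $U=\bigotimes_xU_x$ be a fixed product unitary with $\|U_x-1\|\le w/2$. For every measurable function $F$ with values in $[0,1]$,*

$$\left(\mathbb E\,F(H)\right)^2\le e^N\,\mathbb E\,F(U^\dagger HU).$$

*Proof.* Conjugation by $U$ is an orthogonal map of each $\mathcal V_S$. Hence $H$ and $U^\dagger HU$ are Gaussian with the same covariance. Their means satisfy $\|U^\dagger H_SU-H_S\|_F\le|S|w\|H_S\|_F$, so Eq. (2) gives

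$$\Delta^2:=\sum_S\sigma_S^{-2}\|U^\dagger H_SU-H_S\|_F^2\le N.$$

The density of the first law relative to the second has second moment $e^{\Delta^2}$. Apply Cauchy–Schwarz and use $F^2\le F$. ∎

The second lemma supplies the gain. It is proved in Appendix A.

**Lemma 2.** *For every unit vector $\psi$ and every $w\in(0,1]$, there is a random product unitary $U$ with $\|U_x-1\|\le w/2$ such that*

$$\mathbb E_U|\langle\chi|U|\psi\rangle|^{2m}\le\left(\frac{C}{mw^2}\right)^{(d-1)N/4}$$

*for all unit vectors $\chi$ and all integers $m\ge1$.*

*Proof of Theorem 1.* The eigenvectors of $U^\dagger HU$ are $U^\dagger|\alpha\rangle$. Apply Lemma 1 to $F=p(\mathcal F,\cdot)^m$ and average over $U$, drawn independently of $H$. For any fixed set $\mathcal F$ this gives

$$\left(\mathbb E\,p(\mathcal F,H)^m\right)^2\le e^N\,\mathbb E_H\sum_\alpha\mathbb E_U\sup_{\psi\in\mathcal F}|\langle\alpha|U|\psi\rangle|^{2m}.\tag{5}$$

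For $\mathcal F=\{\psi\}$, Lemma 2 bounds each of the $d^N$ terms. Take the square root and absorb $(ed)^{N/2}$ into the constant. ∎

## 4 Entanglement and inverse participation ratio

No theorem can cover all states simultaneously, since $H$ has eigenstates. We can, however, cover entire continuous families of weakly entangled states, provided the sites have internal structure.

In this section each site is a cell of $b\ge2$ qubits, so $d=2^b$ and there are $n=bN$ qubits. Any qubit Hamiltonian can be put in this form by grouping qubits. The disorder in Eq. (1) then includes all couplings within and between the interacting cells. For a chain grouped in pairs, it contains terms on up to four adjacent qubits.

**Theorem 2.** *Let $H$ be as in Eq. (1), with $d=2^b$ and $b\ge2$.*

*(a) Let $\mathcal F$ be the set of all product states of the $n$ qubits. Then Eqs. (3) and (4) hold with $\nu=w^2$ and $\kappa=(d-1-b)/2$.*

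*(b) With probability at least $1-e^{-N}$, every eigenstate satisfies*

$$2^{-n}\sum_{A}\mathrm{Tr}\,\rho_{\alpha,A}^2\le e^{-cw^6n},\tag{6}$$

*where $A$ runs over all sets of qubits and $\rho_{\alpha,A}$ is the reduced state of $|\alpha\rangle$ on $A$.*

*(c) Fix a reference state and the positions of at most $(d-1)N/240$ two-qubit gates. Let $\mathcal F$ consist of the outputs for all choices of the gates. Then Eqs. (3) and (4) hold with $\nu=w^4$ and $\kappa=(d-1)/16$.*

The proof is in Appendix B. The number $d-1-b$ in (a) is the complex codimension of the product states among the states of a cell. A small random rotation of the cell moves a state away from this submanifold. The codimension is already positive for $b=2$, but it vanishes for $b=1$, where the argument gives nothing.

Ref. [11] calls a sequence of systems entanglement-ergodic if, at all large sizes, each eigenstate of energy density $e$ has some subsystem with Rényi-2 entropy at least $g(e)n$. The function $g$ must be Lipschitz and positive away from the spectral edges. The subsystem need not be connected.

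Equation (6) provides such a subsystem with the constant function $g=cw^6$. By the Borel–Cantelli lemma, any sequence of these models with fixed $b\ge2$ and $w$ bounded below is almost surely entanglement-ergodic as a system of qubits. The subsystems may cut through cells. This is unavoidable at our level of generality, since Eq. (1) allows decoupled cells.

Part (c) covers all brickwork circuits of depth $\ell$ on a chain as soon as $2^b-1\ge120\,\ell b$. Cells of size logarithmic in the depth are therefore enough.

## 5 Equilibration and information

We now turn to the trajectory $\psi(t)=e^{-iHt}\psi$. Write $\langle O\rangle_t$ for its expectation values and $\bar\rho=\sum_\alpha|\langle\alpha|\psi\rangle|^2|\alpha\rangle\langle\alpha|$ for the dephased state. The *fraction of times* in a set means its upper density in $[0,T]$ as $T\to\infty$.

**Proposition 1.** *Let $N\ge2$, and suppose that the two-site sets in $\mathcal S$ form a connected graph on all sites. Almost surely, for every state $\psi$, every Hermitian $O$ with $\|O\|\le1$ and every $\delta>0$, the fraction of times with $|\langle O\rangle_t-\mathrm{Tr}\,\bar\rho O|\ge\delta$ is at most*

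$$2\exp\left(-\frac{\delta^2}{16\pi\,p(\psi,H)}\right).\tag{7}$$

This step follows known lines. Generic non-degeneracy of gaps is proved in Ref. [4], and concentration in time under higher non-resonance conditions is studied in Ref. [13]. Appendix C proves the version we need. Theorems 1 and 2 supply the exponentially small $p$ that makes it effective.

**Corollary 2.** *Assume the connectivity condition of Proposition 1. Fix $d$ and a positive lower bound on $w$. Let $\mathcal F$ be a list as in Corollary 1 with fixed $K$, or a family as in Theorem 2(a) or (c). There is $a>0$ such that, for all large $N$, the following holds with probability at least $1-e^{-N}$ for every $\psi\in\mathcal F$.*

*(i) For each Hermitian $O$ with $\|O\|\le1$, we have $|\langle O\rangle_t-\mathrm{Tr}\,\bar\rho O|\le e^{-aN}$, except for a fraction $\exp(-e^{aN})$ of times.*

*(ii) Except for a fraction $\exp(-e^{aN})$ of times, $\psi(t)$ has squared overlap at most $3e^{-aN}$ with every state prepared from $|0\rangle^{\otimes N}$ by at most $e^{aN}$ two-site gates.*

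*Proof.* By Corollary 1 or Theorem 2, choose $a$ so that $p(\mathcal F,H)\le e^{-4aN}$ with the stated probability. For $\delta=e^{-aN}$, Eq. (7) is at most $2\exp(-e^{2aN}/16\pi)$, which proves (i).

For (ii), take $O=|\chi\rangle\langle\chi|$, so that $\mathrm{Tr}\,\bar\rho O\le e^{-4aN}$. Discretize each gate to accuracy $\delta e^{-aN}/2$ and enumerate the gate positions. This gives $\exp(O(Ne^{aN}))$ projectors that approximate every circuit output's projector within $\delta$. A union bound over them proves (ii). ∎

Deriving circuit complexity from a large effective dimension is the approach of Ref. [5], which verifies that hypothesis for random product states. Part (ii) applies to a prescribed initial state.

There is also a consequence for learning. Let $L_1,\dots,L_l$ be the operators whose couplings are sought, with $\|L_i\|\le1$ and $l$ polynomial in $N$. The information matrix of Ref. [6] is a sum over measurement times of

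$$V_{ij}(t)=\langle\{L_i,L_j\}\rangle_t-2\langle L_i\rangle_t\langle L_j\rangle_t .$$

In the setting of Corollary 2, part (i) shows that at all but a doubly exponentially small fraction of times

$$\left|V_{ij}(t)-\mathrm{Tr}\,\bar\rho\{L_i,L_j\}+2\,\mathrm{Tr}(\bar\rho L_i)\,\mathrm{Tr}(\bar\rho L_j)\right|\le6e^{-aN}\quad\text{for all }i,j.$$

The loss of information due to temporal fluctuations, which Ref. [6] relates to the IPR, is thus exponentially small for every fixed probe. What distinguishes probes at large $N$ is the covariance of the $L_i$ in the dephased state. We do not bound that covariance from below.

## 6 Examples

### 6.1 Independent spins

The power $w^2$ in Theorem 1 cannot be improved. Take qubits with $H=\sum_x(Z_x+w\,\vec g_x\cdot\vec\sigma_x)$, where the $\vec g_x$ are standard Gaussian vectors and $\vec\sigma_x$ are the Pauli operators. This model saturates Eq. (2).

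Let $\vartheta_x$ be the angle between the local field and the $z$ axis, so that $\sin\vartheta_x\le w|\vec g_x|$. For $\psi=|0\rangle^{\otimes N}$,

$$\mathrm{IPR}=\prod_x\left(1-\tfrac12\sin^2\vartheta_x\right)\ge\exp\Big(-w^2\sum_x|\vec g_x|^2\Big).$$

Jensen's inequality gives $\mathbb E\,\mathrm{IPR}\ge e^{-3w^2N}$. In particular, weak disorder need not bring the IPR close to its minimum $1/D$.

### 6.2 Heisenberg chain

Take a Heisenberg ring with exchange $J$ and arbitrary longitudinal fields bounded by $W$. Add disorder of size $\sigma\le J$ to all fields and all nearest-neighbour couplings. Then $w^2\ge\sigma^2/(12J^2+W^2)$.

Corollaries 1 and 2 apply simultaneously to all $2^N$ spin configurations. These include the Néel state and the fully polarized state, which is stationary at $\sigma=0$. Read in the other direction, Corollary 1 says that every eigenstate spreads over exponentially many configurations, for any fixed $W$. This agrees with the positive multifractal dimensions found numerically in the random-field chain [14].

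### 6.3 Paired chain

Group the qubits of the same ring in pairs, set $W=0$, and put disorder of size $\sigma\le J$ on all Pauli strings within two adjacent pairs. Now $w^2=\sigma^2/(15J^2)$. By Theorem 2(a), with high probability no product state has an IPR above $\exp(-c\sigma^2N/J^2)$, even if it is optimized for the given disorder realization.

## 7 Conclusions and outlook

Weak disorder in all couplings gives every fixed state an exponentially large effective dimension, at a rate of optimal order in the disorder strength. When sites contain at least two qubits, the same holds for all product states at once, and the eigenstates are entanglement-ergodic. For these ensembles, the delocalization assumed in equilibration theory and sought in Ref. [6] needs neither a random initial state nor an assumption of chaos.

Three restrictions remain. First, the proof needs disorder that is invariant under local rotations, so it does not cover random fields alone or translation-invariant perturbations. Second, we do not know whether Theorem 2(a) holds for a qubit lattice with only one- and two-qubit disorder. Third, the dynamical statements concern infinite-time averages and give no equilibration time. A finite-time version would require a bound on the weight of a state in a narrow energy window, rather than on a single level.

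## Appendix A: Details of overlap estimation

Here we prove Lemma 2. We repeatedly use the identity

$$\int|\phi\rangle\langle\phi|^{\otimes m}\,d\phi=\binom{m+d-1}{m}^{-1}\Pi_{\rm sym},\tag{8}$$

where $\phi$ is a uniform unit vector in $\mathbb C^d$ and $\Pi_{\rm sym}$ projects onto the symmetric subspace. The argument is a Hausdorff–Young inequality for small phases, extended to many sites as in Ref. [15]. Related inequalities on the full torus appear in Ref. [16].

**Choice of basis.** Put $r=(d+1)/2$ and choose an independent Haar-random basis on each site. By Eq. (8) with $m=2$, each of the $d^N$ amplitudes of $\psi$ has $\mathbb E|\psi_z|^4\le(dr)^{-N}$. This is the computation of Ref. [9]. Hence there is a product basis in which

$$\|\psi\|_4^4=\sum_z|\psi_z|^4\le r^{-N}.\tag{9}$$

Fix this basis and set $U_x=\sum_{j=1}^de^{i\theta_{x,j}}|j\rangle\langle j|$, with all $\theta_{x,j}$ independent and uniform in $[-w/2,w/2]$.

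Let $M=mw^2$. For $M$ below any fixed constant, the lemma holds trivially with a large enough $C$. We may therefore assume $M\ge1$ and $r\log M\le M$. Define

$$q=2m,\qquad\lambda=\frac r2\log M,\qquad\frac1s=1-\frac\lambda q.$$

Since $m\ge M$, we have $0\le\lambda/q\le1/4$, and thus $1\le s\le4/3<q$.

**One site.** We claim that every $v\in\mathbb C^d$ satisfies

$$\mathbb E\Big|\sum_jv_je^{i\theta_j}\Big|^q\le B\,\|v\|_s^q,\qquad B=CM^{1/2}e^{-\lambda}r^\lambda.\tag{10}$$

By homogeneity, assume that the numbers $a_j=|v_j|$ sum to one. Relabel so that $a_1\ge1/d$, and put $\beta_j=\theta_j+\arg v_j$. Then

$$\Big|\sum_jv_je^{i\theta_j}\Big|^2=1-4\sum_{j<k}a_ja_k\sin^2\frac{\beta_j-\beta_k}2\le\exp\Big(-\frac4d\sum_{j\ge2}a_j\sin^2\frac{\beta_j-\beta_1}2\Big).$$

Given $\beta_1$, the differences $\beta_j-\beta_1$ are independent and uniform on intervals of length $w$. For such a variable $y$, periodicity and the bound $|\sin(y/2)|\ge|y|/\pi$ on $[-\pi,\pi]$ give

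$$\mathbb E\,e^{-A\sin^2(y/2)}\le\min\left\{1,\frac{\pi^{3/2}}{w\sqrt A}\right\}.$$

With $A=4ma_j/d$, this is at most $C(1+Mra_j)^{-1/2}$. Inserting the missing factor $j=1$ costs at most $(2rM)^{1/2}$, so

$$\mathbb E\Big|\sum_jv_je^{i\theta_j}\Big|^q\le CM^{1/2}\prod_{j=1}^d(1+Mra_j)^{-1/2}.\tag{11}$$

We compare this product with the entropy $h=-\sum_ja_j\log a_j$. Let $f(u)=u\log(e/u)$, with $f(0)=0$, and note that $f\le1$. For all $u\ge0$,

$$\log(1+Mu)\ge f(u)\log M-1.\tag{12}$$

This is immediate when $f(u)\le0$. Otherwise use $1+Mu\ge(Mu)^{f(u)}$ and $f(u)\log u\ge-1$. The last inequality needs checking only for $u=e^{-y}\le1$, where it reads $y(1+y)e^{-y}\le1$.

Now $\sum_jf(ra_j)=r(1-\log r+h)$. By Eq. (12), the right side of Eq. (11) is at most $CM^{1/2}e^{-\lambda}r^\lambda e^{-\lambda h}$. Jensen's inequality gives $\sum_ja_j^s\ge e^{-(s-1)h}$, which is equivalent to $\|v\|_s^q\ge e^{-\lambda h}$. This proves Eq. (10).

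**Many sites.** For $v\in\mathbb C^D$, let $F_v=\sum_zv_z\exp(i\sum_x\theta_{x,z_x})$. We show by induction on $N$ that

$$\mathbb E|F_v|^q\le B^N\|v\|_s^q.\tag{13}$$

Write $F_v=\sum_je^{i\theta_{N,j}}F_j$, where the $F_j$ depend only on the first $N-1$ sites. Apply Eq. (10) to the last site and then the triangle inequality in $L^{q/s}$:

$$\mathbb E|F_v|^q\le B\,\mathbb E\Big(\sum_j|F_j|^s\Big)^{q/s}\le B\Big(\sum_j\big(\mathbb E|F_j|^q\big)^{s/q}\Big)^{q/s}.$$

The induction hypothesis for the $F_j$ gives Eq. (13).

**Conclusion.** We have $\langle\chi|U|\psi\rangle=F_v$ with $v_z=\bar\chi_z\psi_z$. Put $\tau=4\lambda/q\in[0,1]$, so that $\frac1s=\frac12+\frac{1-\tau}2+\frac\tau4$. Hölder's inequality gives

$$\|v\|_s\le\|\chi\|_2\,\|\psi\|_2^{1-\tau}\|\psi\|_4^\tau .$$

By Eq. (9), $\|v\|_s^q\le r^{-\lambda N}$. This cancels the factor $r^\lambda$ in $B$, and Eq. (13) becomes

$$\mathbb E_U|\langle\chi|U|\psi\rangle|^{2m}\le\left(CM^{(1-r)/2}\right)^N=\left(CM^{-(d-1)/4}\right)^N.\qquad∎$$

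## Appendix B: Details of the entanglement estimates

### B.1 Proof of Theorem 2(a)

Let $d\phi$ denote the uniform measure on product states of $n$ qubits. By Eq. (8), the operator $(m+1)^n\int|\phi\rangle\langle\phi|^{\otimes m}d\phi$ is a projector that fixes every $\phi^{\otimes m}$. Hence every vector $\chi$ satisfies

$$\sup_\phi|\langle\chi|\phi\rangle|^{2m}\le(m+1)^n\int|\langle\chi|\phi\rangle|^{2m}d\phi.\tag{14}$$

Draw the $U_x$ independently from Haar measure on $U(d)$, conditioned on the ball $\mathcal B=\{V:\|V-1\|\le w/2\}$. Let $\phi_x$ be a uniform product state of the $b$ qubits in cell $x$. We claim that the ray of $U_x\phi_x$ has density at most

$$Cw^{-2(d-1-b)}\tag{15}$$

relative to the uniform measure on rays of $\mathbb C^d$.

First fix $\phi_x$. The stabilizer of its ray is a copy of $U(1)\times U(d-1)$, of dimension $1+(d-1)^2$. The unitaries that send this ray to a ray $\xi$ form a coset of the stabilizer. The density at $\xi$ is the fraction of that coset lying in $\mathcal B$, divided by the Haar measure of $\mathcal B$.

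Since $\mathcal B$ has diameter at most $w$, the fraction is at most $Cw^{1+(d-1)^2}$. The measure of $\mathcal B$ is at least $cw^{d^2}$. So the density is at most $Cw^{-2(d-1)}$. It vanishes unless $\xi$ is within trace distance $w/2$ of $\phi_x$.

Now average over $\phi_x$. Two product states within $w/2$ of $\xi$ are within $w$ of each other, and so are their corresponding one-qubit factors. A cap of trace-distance radius $w$ on the Bloch sphere has measure $w^2$. The contributing $\phi_x$ therefore have measure at most $w^{2b}$, which proves Eq. (15).

Different cells are independent. Combining Eqs. (14), (15) and (8), we obtain for every unit vector $\alpha$

$$\mathbb E_U\sup_\phi|\langle\alpha|U|\phi\rangle|^{2m}\le\left[\frac{C\,(m+1)^b\,w^{-2(d-1-b)}}{\binom{m+d-1}{m}}\right]^N\le\left(\frac C{mw^2}\right)^{(d-1-b)N}.$$

Here we used $\binom{m+d-1}{m}\ge(m+1)^{d-1}/(d-1)!$ and $d-1-b\ge1$. Substituting into Eq. (5) proves (a). ∎

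### B.2 Proof of Theorem 2(b)

For a vector $\chi$ on $n$ qubits, not necessarily normalized, define

$$\omega(\chi)=\sup_\phi|\langle\phi|\chi\rangle|^2,\qquad Q_n(\chi)=3^n\int|\langle\phi|\chi\rangle|^4d\phi,$$

with $\phi$ ranging over product states. By Eq. (8), $Q_n(\alpha)$ is the left side of Eq. (6). It is also the acceptance probability of the product test [17], which we analyze by induction in the spirit of Ref. [18].

**Lemma 3.** *For $0<\gamma\le1$,*

$$Q_n(\chi)\le e^{4\gamma^{3/2}n}\,\|\chi\|_2^{4-2\gamma}\,\omega(\chi)^\gamma.$$

*Proof.* Equality holds for $n=0$. For the induction step, normalize $\chi$. Let its first qubit have reduced state $\rho$, with eigenvalues $1-\eta$ and $\eta\le1/2$.

For a one-qubit state $u$, put $\chi_u=(\langle u|\otimes1)\chi$. Since $\omega(\chi_u)\le\omega(\chi)$, the induction hypothesis gives

$$Q_{n-1}(\chi_u)\le R\,\langle u|\rho|u\rangle^{2-\gamma},\qquad R=e^{4\gamma^{3/2}(n-1)}\omega(\chi)^\gamma.$$

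Suppose first that $\eta\ge4\gamma$. We have $Q_n(\chi)=3\int Q_{n-1}(\chi_u)\,du$ and $\int\langle u|\rho|u\rangle^2du=(1-\eta+\eta^2)/3$. Jensen's inequality then gives

$$Q_n(\chi)\le R\,3^{\gamma/2}(1-\eta/2)^{1-\gamma/2}\le R\,e^{\gamma-\eta/4}\le R.$$

Suppose instead that $\eta<4\gamma$. Let $\chi_0,\chi_1$ correspond to the two eigenvectors of $\rho$. Integrating over the first qubit and using the triangle inequality in $L^2$,

$$Q_n(\chi)=3^{n-1}\!\int\!\left(|\langle\phi|\chi_0\rangle|^2+|\langle\phi|\chi_1\rangle|^2\right)^2d\phi\le\left(\sqrt{Q_{n-1}(\chi_0)}+\sqrt{Q_{n-1}(\chi_1)}\right)^2.$$

By the induction hypothesis and Hölder's inequality, this is at most

$$R\left((1-\eta)^{1-\gamma/2}+\eta^{1-\gamma/2}\right)^2\le R\left(\sqrt{1-\eta}+\sqrt\eta\right)^{2\gamma}\le R\,e^{4\gamma^{3/2}}.\qquad∎$$

By part (a), with probability at least $1-e^{-N}$ every eigenstate has $\omega(\alpha)\le e^{-\delta n}$, where $\delta=cw^2\le1$. Lemma 3 with $\gamma=\delta^2/64$ gives $Q_n(\alpha)\le e^{-\delta^3n/128}$. This proves (b). ∎

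### B.3 Proof of Theorem 2(c)

Let $G$ be the number of gates, and let $\psi_V$ be the output for $V\in U(4)^G$. The function $V\mapsto\langle\alpha|\psi_V\rangle^m$ is a homogeneous polynomial of degree $m$ in the entries of each gate. Such functions form a space $\mathcal W$ that is invariant under left translations, with

$$\dim\mathcal W\le\binom{m+15}{15}^G\le(2m)^{15G}.$$

Let $\{f_i\}$ be an orthonormal basis of $\mathcal W$ with respect to Haar measure. By invariance, $\sum_i|f_i(V)|^2$ is constant, and hence equal to $\dim\mathcal W$. Cauchy–Schwarz then gives the standard bound $\sup|f|^2\le\dim\mathcal W\int|f|^2$ for $f\in\mathcal W$. Consequently

$$p(\mathcal F,H)^m\le(2m)^{15G}\int p(\psi_V,H)^m\,dV.$$

Apply Theorem 1 to each $\psi_V$ and use $15G\le(d-1)N/16$:

$$\mathbb E\,p(\mathcal F,H)^m\le(2m)^{(d-1)N/16}\left(\frac C{mw^2}\right)^{(d-1)N/8}=\left(\frac{2C^2}{mw^4}\right)^{(d-1)N/16}.\qquad∎$$

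## Appendix C: Details of equilibration

Here we prove Proposition 1.

**Absence of resonances.** We first show that the differences $E_\alpha-E_1$, $\alpha\ne1$, are almost surely rationally independent. Let $X$ be the complex span of the identity and the spaces $\mathcal V_S$, $S\in\mathcal S$. For a nonzero integer vector $k$ with $\sum_jk_j=0$, define

$$P_k=\prod_{\pi\in S_D}\ \sum_jk_{\pi(j)}E_j .$$

This is symmetric in the eigenvalues, so it is a polynomial on $X$. It is unchanged by adding multiples of the identity. If it is not the zero polynomial, then $P_k(H)\ne0$ almost surely. There are countably many $k$, so it suffices to exclude $P_k\equiv0$.

Choose a sum $A_*$ of diagonal one-site terms with simple spectrum. Near $A_*$, the eigenvalues are holomorphic functions $E_z$ labelled by $z\in\mathbb Z_d^N$. Let $\mathcal R$ be the space of complex vectors $(k_z)$ such that $\sum_zk_z=0$ and $\sum_zk_zE_z\equiv0$ near $A_*$. If some $P_k$ vanishes identically, then so does one of its factors, and $\mathcal R\ne0$. Analytic continuation along a loop of matrices in $X$ with simple spectrum permutes the labels and preserves $\mathcal R$.

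For each edge $\{x,y\}$, such loops realize every permutation of the $d^2$ values of $(z_x,z_y)$. Indeed, $X$ contains all matrices on this pair. Vary the $d^2$ diagonal entries of the part of $A_*$ acting on the pair. The full spectrum stays simple outside finitely many complex affine hyperplanes, whose complement is path-connected. We can therefore move the entries to any permutation of themselves. We then close the loop by conjugating along a path in $U(d^2)$, which leaves the eigenvalues fixed.

The group generated by these edge permutations is doubly transitive on $\mathbb Z_d^N$. It contains all translations, so it suffices to check that the stabilizer of $0$ is transitive on nonzero strings. An edge permutation fixing $(0,0)$ can send any nonzero pair to $(1,0)$. Sweeping a spanning tree from the leaves to the root therefore sends every nonzero string to the string with a single $1$ at the root.

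A doubly transitive group acts irreducibly on the vectors of zero sum. If $\mathcal R\neq0$, it must therefore contain all of them. This forces $E_z\equiv E_{z'}$ for $z\ne z'$, contradicting the choice of $A_*$.

**Concentration in time.** By the Kronecker–Weyl theorem, the limiting distribution of $\langle O\rangle_t$ is that of

$$F(\varphi)=\langle\psi_\varphi|O|\psi_\varphi\rangle,\qquad\psi_\varphi=\sum_\alpha e^{i\varphi_\alpha}\langle\alpha|\psi\rangle\,|\alpha\rangle,$$

with independent uniform phases. Its mean is $\mathrm{Tr}\,\bar\rho O$, and

$$|\nabla F|^2\le4\sum_\alpha|\langle\alpha|\psi\rangle|^2\,|\langle\alpha|O|\psi_\varphi\rangle|^2\le4\,p(\psi,H).$$

Write $\varphi_\alpha=2\pi\Phi(g_\alpha)$, where the $g_\alpha$ are independent standard Gaussians with distribution function $\Phi$. As a function of $g$, $F$ is $L$-Lipschitz with $L^2=8\pi\,p(\psi,H)$. Gaussian concentration [19] gives $\mathbb P[|F-\mathbb EF|\ge\delta]\le2e^{-\delta^2/2L^2}$. The corresponding set of phases is closed, so its probability bounds the upper density of times spent in it. This is Eq. (7). ∎
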